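# Limits of Active State Trajectory Estimation and Obfuscation under State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the controller of a finite Markov decision process can aid or hinder an estimator that watches it through a noisy sensor. Uncertainty is measured by the smoother entropy of Molloy and Nair. In contrast to their setting, the controller sees the state as well as the measurements. We show that any stochastic policy can be *scrambled* by replacing its random numbers with a keyed convolution of the state trajectory. Scrambling preserves the closed-loop law. Among all implementations of that law, it minimises the smoother entropy of an estimator holding the key to within $\log(T+2)$ on horizon $T$, for every finite plant and sensor. We then consider simultaneously aiding this estimator, hindering an eavesdropper with the same measurements but no key, and minimising a cost. For a fixed measurement alphabet and a fixed error per step, we solve this problem in polynomial time on all sufficiently long horizons, without ergodicity or observability assumptions. When uniformly random controls make the state irreducible and aperiodic, we determine the optimal long-run rate and obtain a threshold. The key holder's smoother entropy can be kept bounded if the directed information from plant to sensor can exceed the process-noise entropy by a positive rate. It grows linearly if the information must fall short by a positive rate. Key length and the estimators' computation are unrestricted.

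**Index Terms.** Markov decision process (MDP), smoother entropy, directed information, implicit communication, approximation scheme.

## I. Introduction

A vehicle followed by a tracking station, a robot navigating covertly, and a plant reporting to a cloud service usually know more about their own state than the observer does. Their controls then have three effects. They move the state, they change the quality of the measurements, and they carry information about the past. An agent may wish to use these effects to make its trajectory easy to reconstruct for one observer and hard to reconstruct for another. In this paper we determine how well a finite system that knows its state can do so, and how near-optimal policies can be computed.

### A. Related Work

Molloy and Nair [1] proposed the conditional entropy of the state trajectory, which they call the *smoother entropy*, as a common criterion for active estimation and obfuscation. In their model the controller and the estimator have identical information. They derived a forward (directed-information) form and a backward form of the criterion, and obtained belief-state MDPs with concave costs for both its minimisation and its maximisation. Their bounded-error solutions cover the belief simplex with base points, whose number is exponential in the number of states at a fixed covering radius.

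For controllers that see the state, most work concerns obfuscation. Maximising trajectory entropy in the absence of measurements is a convex problem [2], and leakage from smart meters admits a belief-state dynamic program [3]. Shi, Bu and Fu [4] compute locally optimal Markov policies that hide the initial or final state from a noisy observer, and raise transparency as a further direction. Minimising the smoother entropy has a different character. It is a concave minimisation over history-dependent policies, in which old states matter because the controller may still be able to reveal them.

The closest results on minimisation concern channels with independent and identically distributed (i.i.d.) states. Kim, Sutivong and Cover [5] found the least equivocation rate of such a state sequence when the transmitter knows it, even causally. Masking, lossy and combined variants appear in [6]–[9]. There the input does not drive the state, whereas here every attempt to signal the trajectory also changes it.

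Communication through the actions of an MDP is studied in [10], [11], with a receiver that sees the state and wants a separate message. Chen and Gündüz [12] embed information in the randomness of a policy while preserving its distribution. The idea of using policy randomness as a carrier belongs to this line of work.

Our proofs also draw on established techniques. These are random convolutional codes and their analysis by first divergence [13], [14], Jensen's inequality conditional on the true codeword [15], and block bounds for finite-state channels [13], [17]. Our first theorem is similar in spirit to the strong functional representation lemma [16], which chooses shared randomness for a single channel with a logarithmic loss.

### B. Contributions

We consider finite plants whose controller sees both the state and the measurements. Our contributions are:

1. A single, model-independent way of implementing a stochastic policy that is within $\log(T+2)$ of the best implementation for an estimator sharing its key (Theorem III.1). The loss is for the whole trajectory and does not depend on any alphabet size.
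2. An approximate reformulation of joint estimation, obfuscation and control as a finite-state MDP with convex stages (Theorem IV.1). For a fixed measurement alphabet and sufficiently long horizons, it gives a polynomial-time approximation scheme for the per-step objective on every plant (Corollary IV.1).
3. Under an irreducibility and aperiodicity assumption, the exact long-run optimum (Theorem V.1) and a threshold between bounded and linearly growing smoother entropy (Theorem V.2). Boundedness at the threshold itself is not decided.

The two forms of [1] acquire separate meanings in these results. The forward form is convex and governs the uncertainty of the key holder. The backward form is concave and governs that of the eavesdropper.

We do not solve the output-feedback problem of [1]. Proposition V.1 shows that no algorithm can approximate its long-run optimum to arbitrary accuracy.

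### C. Paper Organisation

Section II states the problem and defines scrambling. Section III proves that scrambling is nearly optimal and introduces the two forms. Section IV gives the MDP reformulation and the algorithm. Section V treats long-run rates and their operational meaning. Section VI solves an example, and Section VII concludes.

### D. Notation

We write $X^T=(X_0,\dots,X_T)$, $X_t^T=(X_t,\dots,X_T)$, $[z]^+=\max\{z,0\}$ and $\|Z\|_2=(E[Z^2])^{1/2}$. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. Empty sums are zero and empty products are one. Conditional probability mass functions (pmfs) given null events are chosen arbitrarily unless specified.

## II. Problem Formulation and Solution Approach

### A. Joint Estimation and Obfuscation Problem Formulation

The state $X_k$, control $U_k$ and measurement $Y_k$ take values in $\{1,\dots,N_x\}$, $\{1,\dots,N_u\}$ and $\{1,\dots,N_y\}$, respectively. The pair $(X_0,Y_0)$ has pmf $\rho$. For $k\ge1$, the pair $(X_k,Y_k)$ has pmf $P(\cdot,\cdot\,|X_{k-1},U_{k-1})$ given the whole past. If the observers see the controls, as in [1], we include $U_{k-1}$ in $Y_k$, and $N_y$ counts the resulting pairs.

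A *stochastic policy* $\mu$ consists of pmfs $\mu_k(u_k|x^k,y^k,u^{k-1})$. It induces a law $p_\mu$ of $\Omega=(X^T,Y^T,U^{T-1})$.

A *keyed policy* consists of a random key $K$, independent of the plant and sensor noise, and maps $U_k=f_k(K,X^k,Y^k)$. It *realises* $\mu$ if $\Omega$ has law $p_\mu$. Every keyed policy realises the stochastic policy formed by its conditional control pmfs.

A friendly estimator sees $(Y^T,K)$, and an eavesdropper sees only $Y^T$. Given weights $\beta,\gamma\ge0$ and the cost
$$J=E\Big[c_T(X_T)+\sum_{k=0}^{T-1}c_k(X_k,U_k)\Big],$$
we seek
$$V_T=\inf\big\{\beta H(X^T|Y^T,K)-\gamma H(X^T|Y^T)+J\big\},\tag{1}$$
where the infimum is over keyed policies. Private randomness cannot improve (1), because moving it into $K$ can only lower the first entropy.

Problem (1) contains the state-feedback versions of both problems in [1]. If $\beta=0$, the key is merely a source of randomness, and (1) is active obfuscation. If $\gamma=0$, the objective is an average over key values. Then $V_T$ is attained by a deterministic policy and equals the least value of $\beta H(X^T|Y^T)+J$ over all stochastic policies. This is active estimation, and it needs no secret.

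### B. Scrambling Approach

Let the key consist of independent variables $K_0,K_0',K_1,K_1',\dots$, each uniform on $[0,1)$, and put
$$R_k(x^k)=K'_k+\sum_{j=0}^kK_{k-j}\,x_j\pmod 1.$$
The *scrambled version* of $\mu$ is the keyed policy
$$U_k=\min\Big\{u:\ \sum_{v\le u}\mu_k(v|X^k,Y^k,U^{k-1})>R_k(X^k)\Big\}.\tag{2}$$
It samples from $\mu_k$ in the usual way, using $R_k(X^k)$ as its random number. The construction uses neither $P$, $\rho$ nor $T$.

The last two terms of (1) depend only on the law of $\Omega$. We therefore first optimise over the realisations of a given $\mu$, and then over $\mu$.

## III. Scrambled Policies and Two Forms of the Smoother Entropy

### A. Near-Optimality of Scrambling

Let $S_t=(X^{t-1},Y^{t-1},U^{t-1})$, $w_0=\rho(X_0,Y_0)$, and $w_k=P(X_k,Y_k|X_{k-1},U_{k-1})$ for $k\ge1$. For a stochastic policy $\mu$ and $0\le t\le T$, define
$$D_t=\log\frac{p_\mu(Y_t^T|S_t)}{w_t\cdots w_T},\qquad \Lambda=1+\sum_{t=0}^Te^{D_t},\qquad \Psi(\mu)=E_\mu[\log\Lambda].$$
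The variable $D_t$ is the surprisal of the noise from time $t$ onwards, less that of the measurements. It is a pathwise version of the forward form of [1], restarted at time $t$.

Under a keyed policy, let $\pi=p(X^T|Y^T,K)$ be the posterior probability of the true trajectory. Thus $H(X^T|Y^T,K)=E[-\log\pi]$. The first lemma limits what any policy can achieve.

**Lemma III.1.** *Consider any keyed policy and $0\le t\le T+1$. Let $r(y_t^T|s_t)$ and $\phi(x^T|y^T,K)$ be nonnegative, each summing to at most one over its first argument, with $r=1$ if $t=T+1$. Then*
$$E\left[\phi(X^T|Y^T,K)\,\frac{r(Y_t^T|S_t)}{w_t\cdots w_T}\right]\le1.$$

*Proof.* Fix the key. The controls are then causal functions of the states and measurements, and $(x^T,y^T)$ has probability $w_0\cdots w_T$. The conditional expectation is therefore at most
$$\sum_{x^{t-1},y^{t-1}}w_0\cdots w_{t-1}\sum_{y_t^T}r(y_t^T|s_t)\sum_{x_t^T}\phi(x^T|y^T,K).$$
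Evaluating from the inside out, each sum is at most one. ∎

For a scrambled policy, consider the state sequences that first differ from $X^T$ at time $t$. Let $Z_t$ be their total posterior probability given $(Y^T,K)$, divided by $\pi$. Then $1/\pi=1+\sum_{t=0}^TZ_t$.

**Lemma III.2.** *The scrambled version of $\mu$ realises $\mu$, and $E[Z_t|\Omega]\le e^{D_t}$ for $0\le t\le T$.*

*Proof.* Fix a state sequence $x^T$. Because of the offsets $K'_k$, the variables $R_k(x^k)$ are i.i.d. uniform and are independent of $(K_0,K_1,\dots)$.

Suppose that $\tilde x^T$ first differs from $x^T$ at time $t$. For $k\ge t$, the difference $R_k(\tilde x^k)-R_k(x^k)$ equals $(\tilde x_t-x_t)K_{k-t}$ plus a function of $K_0,\dots,K_{k-t-1}$, modulo one. Multiplication by a nonzero integer preserves the uniform law modulo one. These differences are thus i.i.d. uniform, and they do not involve the offsets. It follows that
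$$\big(R_k(x^k)\big)_{0\le k\le T},\ \big(R_k(\tilde x^k)\big)_{t\le k\le T}\quad\text{are jointly i.i.d. uniform.}\tag{3}$$

For $\omega=(x^T,y^T,u^{T-1})$, let $w(\omega)=w_0\cdots w_T$. Let $\chi(\omega)$ indicate that (2) produces $u^{T-1}$ along $(x^T,y^T)$. This event requires each $R_k(x^k)$, $k<T$, to lie in a fixed interval of length $\mu_k(u_k|x^k,y^k,u^{k-1})$. Since $\Pr(\Omega=\omega|K)=w(\omega)\chi(\omega)$, averaging over $K$ gives $p_\mu(\omega)$. Moreover, the law of $K$ given $\Omega=\omega$ is its prior conditioned on $\chi(\omega)=1$.

On the event $\Omega=\omega$,
$$Z_t=\sum_{\tilde\omega}w(\tilde\omega)\chi(\tilde\omega)/w(\omega),$$
where $\tilde\omega$ has measurements $y^T$ and states that first differ from $x^T$ at time $t$. A term vanishes unless $\tilde u^{t-1}=u^{t-1}$. In that case (3) gives
$$E[\chi(\tilde\omega)\,|\,\chi(\omega)=1]=\prod_{k=t}^{T-1}\mu_k(\tilde u_k|\tilde x^k,y^k,\tilde u^{k-1}).$$
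Multiply by $w(\tilde\omega)$, sum, and drop the restriction $\tilde x_t\ne x_t$. The resulting upper bound is $w_0\cdots w_{t-1}\,p_\mu(y_t^T|s_t)$. Dividing by $w(\omega)$ gives $e^{D_t}$. ∎

Together, the lemmas give our first main result.

**Theorem III.1.** *Consider any finite plant, horizon $T$ and stochastic policy $\mu$.*

*i) The scrambled version of $\mu$ realises $\mu$ and satisfies $H(X^T|Y^T,K)\le\Psi(\mu)$.*

*ii) Every keyed policy realising $\mu$ satisfies $H(X^T|Y^T,K)\ge\Psi(\mu)-\log(T+2)$.*

*iii) Suppose that, under some realisation of $\mu$, a list of $m$ trajectories computed from $(Y^T,K)$ contains $X^T$ with probability $s$. Then, under the scrambled version, the $m'$ trajectories of greatest posterior probability contain $X^T$ with probability at least $s-2\sqrt{(T+2)m/m'}$.*

*Proof.* Lemma III.2 gives $E[1/\pi\,|\,\Omega]\le\Lambda$ for the scrambled policy, and Jensen's inequality gives i).

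For any realisation of $\mu$, sum Lemma III.1 over $t$ with $r=p_\mu(\cdot|s_t)$ to obtain
$$E[\phi(X^T|Y^T,K)\,\Lambda]\le T+2.\tag{4}$$
Take $\phi$ to be the posterior. Jensen's inequality gives $E[\log\pi]+\Psi(\mu)\le\log(T+2)$, which is ii).

For iii), take $\phi$ in (4) to be the indicator of the list divided by $m$. For every $z>0$, this gives $s\le\Pr(\Lambda\le z)+(T+2)m/z$. Under the scrambled policy, missing the best $m'$ trajectories forces $1/\pi>m'$. Given $\Omega$, this has probability at most $\Lambda/m'$. The success probability is hence at least $\Pr(\Lambda\le z)-z/m'$. The law of $\Lambda$ is the same under both policies, so choosing $z=\sqrt{(T+2)mm'}$ proves iii). ∎

In particular, replacing any keyed policy by the corresponding scrambled policy raises the objective of (1) by at most $\beta\log(T+2)$. Every constraint on the law of $\Omega$ is preserved exactly.

**Remark III.1.** The gap in ii) cannot be reduced below $\log(T+3/2)$. Let the states be i.i.d. fair bits, let $Y_0$ be constant and $Y_k=U_{k-1}$, and let $\mu$ be uniform on two controls. Then $e^{D_t}=2$, so $\Psi(\mu)=\log(2T+3)$. Choosing $U_k$ as $X_k$ plus a fresh key bit, modulo two, realises $\mu$ with smoother entropy $\log2$.

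**Remark III.2.** The proofs above do not use the Markov property, so $P$ may depend on all of $S_k$. In particular, $X_k$ may be the controller's private measurement of a hidden state $\Xi_k$. Since $\Xi^T$ and $K$ are independent given $\Omega$, the chain rule gives
$$H(\Xi^T|\Omega)\le H(\Xi^T|Y^T,K)\le H(\Xi^T|\Omega)+\Psi(\mu)$$
under scrambling. A remote estimator thus comes within $\Psi(\mu)$ of the on-board smoother entropy studied in [1].

### B. Forward and Backward Forms

To optimise over $\mu$, we work with blocks $X_0,U_0,X_1,Y_1,\dots,U_{\ell-1},X_\ell,Y_\ell$. The *occupancy* $q$ of a block is the collection of pmfs $q_k(x,u,y_1^k)$ of $(X_k,U_k,Y_1^k)$ for $0\le k<\ell$. Under any policy and initial law, it lies in the polytope $\mathcal Q^\ell$ defined by $q\ge0$, $\sum q_0=1$, and
$$\sum_uq_{k+1}(x',u,y_1^{k+1})=\sum_{x,u}q_k(x,u,y_1^k)P(x',y_{k+1}|x,u),\qquad 0\le k<\ell-1.$$
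Conversely, induction on $k$ shows that each $q\in\mathcal Q^\ell$ is generated from its initial law by the policy $\mu^q_k(u|x,y_1^k)\propto q_k(x,u,y_1^k)$. We take this policy to be uniform when the normalising sum is zero.

The laws of $(X_k,U_k,X_{k+1},Y_1^{k+1})$ are linear in $q$, and so is the law $q^{\rm end}$ of $X_\ell$. We may therefore define
$$F(q)=\sum_{k=1}^\ell H(X_k,Y_k|X_{k-1},U_{k-1})-H(Y_1^\ell),\qquad B(q)=\sum_{k=0}^{\ell-1}H(X_k|X_{k+1},Y_1^{k+1}).$$
The forward form $F$ is process-noise entropy minus directed information, since
$$F(q)=\sum_{k=1}^\ell\big[H(X_k|X_{k-1},U_{k-1})-I(X_{k-1},U_{k-1},X_k;Y_k|Y_1^{k-1})\big].\tag{5}$$

**Lemma III.3.** *On $\mathcal Q^\ell$, the function $F$ is continuous and convex, and $B$ is continuous and concave. Every block with occupancy $q$ satisfies $H(X^{\ell-1}|X_\ell,Y_1^\ell)\le B(q)$, with equality under $\mu^q$.*

*Proof.* The sum in the definition of $F$ is linear in $q$. Entropy and conditional entropy are continuous and concave in the joint pmf, which proves the first claim. Next,
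$$H(X^{\ell-1}|X_\ell,Y_1^\ell)=\sum_{k<\ell}H(X_k|X_{k+1}^\ell,Y_1^\ell)\le B(q).$$
Under $\mu^q$, the process $(X_k,Y_1^k)$ is Markov, so the discarded conditioning is redundant. ∎

For the deterministic output-feedback policies of [1], $F$ and $B$ are the two forms found there, and they agree up to boundary terms. For stochastic policies they separate. Indeed, the chain rule under $\mu^q$ gives
$$H(X_0)+F(q)=H(X^\ell,U^{\ell-1}|Y_1^\ell)-\sum_{k<\ell}H(U_k|X_k,Y_1^k).$$
The forward form thus credits the estimator with the entropy of the policy. We next show that scrambling collects this credit.

## IV. MDP Reformulation and Bounded-Error Solutions

### A. Block Estimates

Fix a block length $1\le L\le T$. Put
$$n=\lceil T/L\rceil,\qquad\tau_j=\min\{jL,T\},\qquad\ell_j=\tau_j-\tau_{j-1},\qquad\kappa=2+\log(N_xN_y).$$
Let $Y_{(j)}$ denote the measurements at times $\tau_{j-1}<k\le\tau_j$. Let $A_j$ be the sum of $-\log w_k$ over the same times, with $A_0=-\log w_0$. Let $\mathcal F_j$ be the $\sigma$-field generated by $(X^{\tau_j},Y^{\tau_j},U^{\tau_j-1})$. For a sequence $z=(z_1,\dots,z_n)$, write
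$$\mathcal M(z)=\max_{0\le i\le n}\sum_{j>i}z_j\ \ge0.$$

We use two elementary estimates. First, if $V$ takes at most $m$ values and has conditional pmf $p$, then $\Pr(-\log p(V)>\log m+s)\le e^{-s}$. Hence $\|\log p(V)\|_2\le\log m+\sqrt2$. For any $\sigma$-field $\mathcal G$, it follows that
$$\|A_j\|_2\le\kappa L,\qquad\|\log p(Y_{(j)}|\mathcal G)\|_2\le\kappa L.\tag{6}$$
Second, suppose that $z_j$ is adapted to a filtration and $\|z_j\|_2\le2\kappa L$. Let $\bar z_j$ be its conditional mean given the preceding $\sigma$-field. The difference $|\mathcal M(z)-\mathcal M(\bar z)|$ is at most twice the largest absolute partial sum of $z_j-\bar z_j$. Doob's $L^2$ inequality therefore gives
$$E|\mathcal M(z)-\mathcal M(\bar z)|\le8\kappa L\sqrt n.\tag{7}$$

**Lemma IV.1.** *Consider any stochastic policy $\mu$, and let $\xi_j=A_j+\log p_\mu(Y_{(j)}|\mathcal F_{j-1})$. For $0\le t\le T$, let $i$ be the least index with $\tau_i\ge t$. There is a variable $\Theta_t\ge0$ with $E[\Theta_t]\le1$ and*
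$$e^{D_t}\le\Theta_t\exp\Big(A_i+\sum_{j>i}\xi_j\Big).$$

*Proof.* Let $r$ be the conditional pmf of $Y_{\tau_i+1}^T$ given $(S_t,Y_t^{\tau_i})$. This pmf is $\mathcal F_i$-measurable. Put
$$\Theta_t=r(Y_{\tau_i+1}^T)\Big/\prod_{j>i}p_\mu(Y_{(j)}|\mathcal F_{j-1}).$$
The inequality holds because $p_\mu(Y_t^T|S_t)\le r(Y_{\tau_i+1}^T)$ and every $w_k\le1$.

To bound $E[\Theta_t]$, condition on $\mathcal F_{n-1}$. This cancels the last factor of the denominator and replaces $r$ by at most its marginal on the earlier blocks. Repeating down to $\mathcal F_i$ gives $E[\Theta_t]\le1$. ∎

### B. MDP Reformulation

Spare information can resolve earlier uncertainty, but it cannot be saved for later noise. Uncertainty therefore accumulates like the backlog in Lindley's queue [18]. We add an integer backlog $b\in\mathcal B=\{0,\dots,\lceil\kappa T\rceil\}$ to the state.

Let $\mathcal Q_x^\ell$ be the set of occupancies with $X_0=x$. Let $C_j(q)=\sum_{k<\ell_j}E_q[c_{\tau_{j-1}+k}(X_k,U_k)]$. Define $W_n(x,b)=c_T(x)+\beta b$ and
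$$W_{j-1}(x,b)=\min_{b'\in\mathcal B}\ \min_{q\in\mathcal Q_x^{\ell_j}}\Big\{C_j(q)-\gamma B(q)+\beta[b+F(q)-b']^++\sum_{x'}q^{\rm end}(x')W_j(x',b')\Big\}.\tag{8}$$
This is the dynamic program of a fully observed MDP with state $(x,b)$ and action $(b',q)$. Its value is $W=E[W_0(X_0,0)]$. By Lemma III.3, each inner minimisation is convex.

A deterministic Markov policy for (8) defines a stochastic policy for the plant. Starting from $b_0=0$, it selects $(b_j,q^{(j)})$ from $(X_{\tau_{j-1}},b_{j-1})$ and runs $\mu^{q^{(j)}}$ during block $j$.

**Theorem IV.1.** *There is an absolute constant $a_0$ with the following property. Consider (1) with any finite plant, any costs, any $\beta,\gamma\ge0$ and $1\le L\le T$. Let*
$$\Delta=a_0\Big(\frac TL\log(N_x\kappa L)+\kappa\sqrt{TL}\Big).$$

*i) If a deterministic Markov policy for (8) has expected cost $\hat W$, then its scrambled version has objective at most $\hat W+\beta\Delta$ in (1).*

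*ii) Every keyed policy has objective at least $W-(\beta+\gamma)\Delta$.*

*In particular, $|V_T-W|\le(\beta+\gamma)\Delta$.*

*Proof.* In each part, $\mathbf F$ denotes the sequence $(F(q^{(j)}))_{1\le j\le n}$.

*Part i).* Let $\mu$ be the induced stochastic policy. Lemma IV.1 gives
$$\log\Lambda\le\max_iA_i+\mathcal M(\xi)+\log\Big(1+\sum_{t=0}^T\Theta_t\Big).$$
Here $E[\xi_j|\mathcal F_{j-1}]=F(q^{(j)})$. Theorem III.1, Jensen's inequality, (6) and (7) thus give
$$H(X^T|Y^T,K)\le E[\mathcal M(\mathbf F)]+\kappa L\sqrt{n+1}+8\kappa L\sqrt n+\log(T+2).\tag{9}$$
Since $F(q^{(j)})\le b_j-b_{j-1}+[b_{j-1}+F(q^{(j)})-b_j]^+$ and all backlogs are nonnegative,
$$\mathcal M(\mathbf F)\le b_n+\sum_j[b_{j-1}+F(q^{(j)})-b_j]^+.\tag{10}$$

Each $q^{(j)}$ is a function of $X_{\tau_0},\dots,X_{\tau_{j-1}}$. Given $Y^T$ and all boundary states, the interiors of the blocks are therefore independent. The $j$th has the conditional law induced by $\mu^{q^{(j)}}$. The equality case of Lemma III.3 yields
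$$H(X^T|Y^T)\ge H(X^T|Y^T,X_{\tau_0},\dots,X_{\tau_n})=E\sum_jB(q^{(j)}).\tag{11}$$
Finally, $J=E[c_T(X_T)+\sum_jC_j(q^{(j)})]$. Combining this with (9)–(11), and using $n\le2T/L$, proves i).

*Part ii).* Fix any keyed policy. We construct a coarse description of the past that omits the key. Let $\zeta_j=(X_{\tau_j},\lfloor A_j\rfloor)$, and let $\mathcal G_j\subseteq\mathcal F_j$ be generated by $(X_0,Y^{\tau_j},\zeta_1,\dots,\zeta_j)$. The function
$$\nu(x,a)=\frac1{N_x(a+1)(a+2)},\qquad a=0,1,\dots,$$
is a pmf. By (6) and Jensen's inequality,
$$\Gamma:=-\sum_{j=1}^nE[\log\nu(\zeta_j)]\le n\big(\log N_x+2\log(\kappa L+2)\big).$$

Let $q^{(j)}$ be the conditional occupancy of block $j$ given $\mathcal G_{j-1}$. It belongs to $\mathcal Q_x^{\ell_j}$ with $x=X_{\tau_{j-1}}$. Define $b_0=0$ and $b_j=\lceil[b_{j-1}+F(q^{(j)})]^+\rceil$.

Since $F(q^{(j)})+1\le\kappa\ell_j$, every $b_j$ lies in $\mathcal B$. Since $b_j\le[b_{j-1}+F(q^{(j)})+1]^+$, we also have $b_n\le\mathcal M(\mathbf F)+n$. The action $(b_j,q^{(j)})$ is $\mathcal G_{j-1}$-measurable and makes the positive part in (8) vanish. Inserting these actions in (8) and taking expectations gives
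$$W\le J-\gamma E\sum_jB(q^{(j)})+\beta\big(E[\mathcal M(\mathbf F)]+n\big).\tag{12}$$

For the eavesdropper, the entropy of $(X_0,\zeta_1,\dots,\zeta_n)$ is at most $\log N_x+\Gamma$. Applying Lemma III.3 conditionally on $\mathcal G_{j-1}$ gives
$$H(X^T|Y^T)\le\log N_x+\Gamma+H(X^T|\mathcal G_n)\le\log N_x+\Gamma+E\sum_jB(q^{(j)}).\tag{13}$$

For the key holder, put $\eta_j=\lfloor A_j\rfloor+\log p(Y_{(j)}|\mathcal G_{j-1})$. Given $\mathcal G_i$, the product $\prod_{j>i}p(y_{(j)}|\mathcal G_{j-1})\nu(\zeta_j)$ defines a pmf on sequences $(y_{(j)},\zeta_j)_{j>i}$. Let $r_i$ be its marginal on the measurements. Keeping only the term that corresponds to the true $\zeta_j$,
$$\frac{r_i(Y_{\tau_i+1}^T)}{w_{\tau_i+1}\cdots w_T}\ge\exp\Big(\sum_{j>i}\eta_j\Big)\prod_{j=1}^n\nu(\zeta_j).$$
Apply Lemma III.1 with $t=\tau_i+1$, $r=r_i$ and $\phi$ the posterior, and sum over $0\le i\le n$. This gives
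$$E\Big[\pi\, e^{\mathcal M(\eta)}\prod_j\nu(\zeta_j)\Big]\le n+1.$$
By Jensen's inequality, $H(X^T|Y^T,K)\ge E[\mathcal M(\eta)]-\Gamma-\log(n+1)$.

Because $\zeta_j$ records $\lfloor A_j\rfloor$, the variable $\eta_j$ is $\mathcal G_j$-measurable. It satisfies $\|\eta_j\|_2\le2\kappa L$ and $E[\eta_j|\mathcal G_{j-1}]\ge F(q^{(j)})-1$. Hence (7) gives
$$H(X^T|Y^T,K)\ge E[\mathcal M(\mathbf F)]-n-8\kappa L\sqrt n-\Gamma-\log(n+1).\tag{14}$$
Combining (12)–(14) proves ii). ∎

### C. Complexity

Theorem IV.1 compares a finite table with all history-dependent policies, and it assumes nothing about mixing or observability. It yields the following algorithm.

**Corollary IV.1.** *Consider (1) with rational data and $0<\epsilon\le1/2$. There is a horizon $T_0=O(\kappa^2\epsilon^{-3}\log(N_x\kappa/\epsilon))$ such that, for $T\ge T_0$, one can compute $V_T$ to within $\epsilon(\beta+\gamma)T$, together with a policy whose scrambled version is that close to optimal. The running time is polynomial in the input length, in $T$, and in*
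$$(N_x\kappa/\epsilon)^{\log(1+N_y)/\epsilon}.$$
*It is thus polynomial in the input length and $T$ for fixed $N_y$ and $\epsilon$.*

*Proof.* If $\beta+\gamma=0$, then (1) is an ordinary MDP. Otherwise, take $L=\lceil a\epsilon^{-1}\log(N_x\kappa/\epsilon)\rceil$ and $T_0=a\kappa^2L/\epsilon^2$. For a large enough absolute constant $a$, we have $2\Delta+2n\le\epsilon T$.

Recursion (8) consists of $nN_x|\mathcal B|^2$ convex minimisations over explicit rational polytopes, each with at most $LN_xN_uN_y^L$ variables. Their objectives can be evaluated to any precision in polynomial time. The ellipsoid method [19] finds a feasible point and its value, each to accuracy $(\beta+\gamma)/2$, in time polynomial in the size of the program. These errors add over the $n$ stages, and Theorem IV.1 gives the claim. ∎

## V. Long-Run Rates, Operational Interpretations and Comparisons

In this section, the running cost is time-invariant, the terminal cost is fixed, and we assume the following.

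**Assumption A.** Under i.i.d. uniform controls, the state is an irreducible and aperiodic Markov chain.

No condition is placed on other policies or on the sensor.

### A. Optimal Long-Run Rates

Let $\mathcal S^L$ be the polytope of $q\in\mathcal Q^L$ under which $X_0$ and $X_L$ have the same law. Let $C(q)$ be the expected running cost of the block. Call $q\in\mathcal S^L$ *positive* if $\mu^q$ always gives every control positive probability. Mixing with the stationary occupancy of the uniform policy shows that positive occupancies are dense in $\mathcal S^L$.

**Lemma V.1.** *Under Assumption A, let $q\in\mathcal S^L$ be positive, let $\mu$ run $\mu^q$ in every block, and put $d=F(q)+\log N_x$. There is a constant $a$, depending only on the plant and $q$, such that*
$$E[e^{\theta D_t}]\le a\exp\big((\theta d+a\theta^2)(T-t)/L\big)$$
*for all $0\le t\le T$ and $0<\theta\le1/2$.*

*Proof.* The transition matrix of the chain $X_{jL}$ has the same support as the $L$-step matrix of the uniform policy. It is therefore irreducible, with stationary law $q^{\rm end}$.

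For a full block, the mean of $\xi_j$ given $\mathcal F_{j-1}$ is a function of $X_{(j-1)L}$. Its stationary average is $d'=F(q)+I(X_0;Y_1^L)\le d$. Poisson's equation supplies a function $g$ for which
$$\xi_j+g(X_{jL})-g(X_{(j-1)L})-d'$$
are martingale differences.

The variables $A_i$ and $\xi_j$ range over a fixed finite set, including in an incomplete last block. Hence $A_i+\sum_{j>i}\xi_j$ is at most $d(T-t)/L+O(1)$ plus a sum of at most $(T-t)/L$ bounded martingale differences. Hoeffding's lemma gives
$$E\exp\Big(2\theta\Big(A_i+\sum_{j>i}\xi_j\Big)\Big)\le a^2\exp\big(2(\theta d+a\theta^2)(T-t)/L\big)$$
for a suitable $a$. Since $E[\Theta_t^{2\theta}]\le1$, Lemma IV.1 and the Cauchy–Schwarz inequality give the result. ∎

We combine this lemma with the bound
$$\Psi(\mu)\le\theta^{-1}\log\Big(1+\sum_{t=0}^TE[e^{\theta D_t}]\Big),\tag{15}$$
which follows from $\Lambda^\theta\le1+\sum_te^{\theta D_t}$ and Jensen's inequality.

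**Theorem V.1.** *Under Assumption A, the limit $v=\lim_{T\to\infty}V_T/T$ exists and does not depend on $\rho$. For every $L\ge1$, the value of the convex program*
$$v_L=\frac1L\min_{q\in\mathcal S^L}\big\{\beta[F(q)]^+-\gamma B(q)+C(q)\big\}$$
*satisfies $v_L\le v\le v_L+(\beta+\gamma)(\log N_x)/L$.*

*Proof.* Fix $L$ and any keyed policy on horizon $T$. Let $\bar q$ be the average of the unconditional occupancies of its $n'=\lfloor T/L\rfloor$ full blocks. Subadditivity of entropy and convexity of $F$ give
$$H(X^T|Y^T,K)=\sum_{k=0}^TE[-\log w_k]-H(Y^T|K)\ge n'F(\bar q)-O(1).$$
This entropy is also nonnegative. The chain rule taken backwards in time, together with Lemma III.3, gives $H(X^T|Y^T)\le n'B(\bar q)+O(1)$. Finally, $J=n'C(\bar q)+O(1)$. The $O(1)$ terms are uniform over policies and horizons.

The initial and final state laws of $\bar q$ differ by $O(1/n')$. Its limit points as $T\to\infty$ therefore lie in $\mathcal S^L$. Compactness and continuity give $\liminf V_T/T\ge v_L$.

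Conversely, take a positive $q\in\mathcal S^L$ and scramble the policy of Lemma V.1. Use Theorem III.1 and (15), and let $T\to\infty$ and then $\theta\to0$, to obtain
$$\limsup_{T\to\infty} H(X^T|Y^T,K)/T\le[F(q)+\log N_x]^+/L.\tag{16}$$
As in (11), $H(X^T|Y^T)$ is at least the sum of the entropies of the block interiors given their endpoints and measurements. By irreducibility, the average of these terms tends to the value of $H(X^{L-1}|X_0,X_L,Y_1^L)$ under $\mu^q$, which is at least $B(q)-\log N_x$. Likewise, $J/T\to C(q)/L$.

Since positive occupancies are dense, $\limsup V_T/T\le v_L+(\beta+\gamma)(\log N_x)/L$. Both bounds hold for every $L$, so the limit exists and equals $\sup_Lv_L$. ∎

### B. A Threshold for State Trajectory Estimation

Define
$$\sigma=\sup_{L\ge1}\ \frac1L\min_{q\in\mathcal S^L}F(q).$$
By (5), $\sigma$ measures the unavoidable excess of process-noise entropy over directed information, per step. Its sign gives a data-rate theorem in which the only channel is the plant itself.

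**Theorem V.2.** *Under Assumption A, the least smoother entropy over all policies, with or without a key, is $[\sigma]^+T+o(T)$. Moreover:*

*i) If $\sigma<0$, then one scrambled policy, independent of $T$, has $\sup_TH(X^T|Y^T,K)<\infty$. For some $a>0$, its maximum a posteriori (MAP) estimate $\hat X^T$ from $(Y^T,K)$ satisfies*
$$\Pr(\hat X_k\ne X_k\text{ for some }k\le T-s)\le ae^{-s/a},\qquad0\le s\le T.$$

*ii) If $\sigma>0$, then there is $\delta>0$ such that, for all large $T$, every keyed policy and estimator have an expected fraction of at least $\delta$ incorrect states.*

*Proof.* The first claim is Theorem V.1 with $\beta=1$, $\gamma=0$ and zero costs, together with the discussion after (1).

If $\sigma<0$, choose $L$ with $L\sigma+\log N_x<0$. Some positive $q\in\mathcal S^L$ then has $d<0$. For small $\theta$, Lemma V.1 shows that $E[e^{\theta D_t}]$ decays geometrically in $T-t$. The right side of (15) is thus bounded. If the MAP estimate first errs at time $t$, then $Z_t\ge1$. By Lemma III.2,
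$$\Pr(Z_t\ge1)\le E[\min\{1,e^{D_t}\}]\le E[e^{\theta D_t}].$$
Summing over $t\le T-s$ proves i).

If the expected fraction of incorrect states is $\bar e$, Fano's inequality and concavity give
$$H(X^T|Y^T,K)\le(T+1)\big(h(\bar e)+\bar e\log N_x\big),$$
where $h$ is the binary entropy function. The first claim now gives ii). ∎

Suppose that the states are i.i.d. and that $Y_{k+1}$ is the output of a memoryless channel with input $(X_k,U_k)$. Then $\sigma=H(X)-\max_{p(u|x)}I(X,U;Y)$, and the rate $[\sigma]^+$ agrees with the state-amplification formula of [5].

### C. Comparison with Output Feedback and with Faster Algorithms

Two known results show that state feedback, and a superpolynomial dependence on $1/\epsilon$, cannot simply be dispensed with.

- There is no algorithm that distinguishes probabilistic finite automata accepting some word with probability above $0.99$ from those accepting every word with probability at most $0.01$ [20], [21, Theorem 7].
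- Unless $\mathrm P=\mathrm{NP}$, the joint spectral radius $\lim_T\max_{y_1^T}\|M_{y_1}\cdots M_{y_T}\|^{1/T}$ of two $0/1$ matrices cannot be approximated with relative error $\epsilon$ in time polynomial in their size and $1/\epsilon$ [22, Theorem 6].

The reductions below follow the patterns of [23] and [24].

**Proposition V.1.** *Consider plants with rational data that satisfy Assumption A and have zero costs.*

*i) If the controller sees only the measurements and controls, as in [1], then no algorithm approximates the optimal rate $\liminf_T T^{-1}\inf_\mu H(X^T|Y^T,U^{T-1})$ to within $0.3$.*

*ii) With state feedback, $\beta=0$, $\gamma=1$ and $N_y=3$, the rate $v$ cannot be approximated to within $\epsilon$ in time polynomial in the input length and $1/\epsilon$, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* For i), add states *accept* and *reject* to an automaton. Attach to every state except *accept* a fair bit that is redrawn at each step. The controls are the letters, *end* and *reset*, and $Y_k=U_{k-1}$. Letters drive the automaton. The control *end* sends its accepting states to *accept* and its other states to *reject*. The two new states are left only by *reset*, which sends every state to the start state. After unreachable states are deleted, Assumption A holds.

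Given the controls, every step ending outside *accept* contributes entropy at least $\log2$. If all words are accepted with probability at most $0.01$, the rate is therefore at least $0.99\log2$. If some word is accepted with probability above $0.99$, play it and then repeat *end*. The rate is then at most $0.01\log2$. These bounds differ by more than $0.6$.

For ii), the joint spectral radius is the maximum of those of the strongly connected components of the graph of $M_1+M_2$. We may thus assume that this graph is strongly connected and has an edge. The radius $\lambda$ is then at least one, and it is unchanged by adding the identity $M_0$.

Let the control $(x',y)$ move the state from $x$ to $x'$ and emit $y$ if $M_y(x,x')=1$. Otherwise, the state stays put and emits $0$. Fix the initial state. Assumption A holds, and the number of trajectories consistent with $y_1^T$ is a row sum of $M_{y_1}\cdots M_{y_T}$. The smoother entropy rate is hence at most $\log\lambda$. Conversely, the controller can reach any state in $N_x$ steps and then follow a uniformly chosen path with any feasible sequence of labels. Thus $v=-\log\lambda$. ∎

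## VI. An Example of Simultaneous Estimation and Obfuscation

Identify all three alphabets with the integers modulo $N$, and consider
$$X_{k+1}=X_k+U_k+E_k,\qquad Y_k=X_k+E'_k.$$
The initial state is uniform, and the observers do not see the controls. The noises are independent i.i.d. sequences with entropies $h_1$ and $h_2$, respectively.

Here $F(q)=L(h_1+h_2)-H(Y_1^L)$. This is minimised by the uniform policy, so
$$\sigma=h_1+h_2-\log N.$$
Every policy has $H(X^T|Y^T)\le(T+1)h_2$, again with equality for the uniform policy. By (16) with $L\to\infty$, the scrambled uniform policy attains both optimal rates at once: $[\sigma]^+$ for the key holder and $h_2$ for the eavesdropper.

In the setting of [1], the observers know the controls and can subtract their accumulated effect. Every output-feedback policy then has the smoother entropy of the uncontrolled system. Its rate is $h_1+h_2-\bar H$, where the measurement entropy rate $\bar H$ of that system lies between $H(Y_1|X_0)$ and $H(Y_1|Y_0)$.

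For $N=2$, with both noises equal to one with probability $0.1$, we have $\sigma\approx-0.062$ bits. The resulting smoother entropies are as follows.

| Policy | Friendly estimator | Eavesdropper |
|---|---|---|
| Any output feedback, controls known | Between $0.13$ and $0.26$ bits per step | The same |
| Scrambled uniform policy | Bounded over the whole trajectory | $h_2\approx0.469$ bits per step |

## VII. Conclusion

For finite plants whose controller sees the state and the measurements, one model-independent scrambling rule implements every stochastic policy with nearly the least smoother entropy for a key holder. The forward and backward forms of [1] then describe the friendly estimator and the eavesdropper, respectively. This gives an approximation scheme for the joint problem on long horizons, which runs in polynomial time for a fixed measurement alphabet. Under Assumption A, it also gives the exact optimal rate and a threshold for bounded uncertainty.

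Our running-time bounds concern the design of the policy, and we give no efficient MAP estimator for the scrambled system. Also open are the growth of the smoother entropy at $\sigma=0$, the effect of limiting the key rate, and the optimal design for a controller with only noisy private measurements.
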